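# A short proof of the complexity bounds for the robust mean absolute deviation problem on networks with linear vertex weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minmax regret mean absolute deviation location problem on a network with $n$ nodes and $m$ edges, whose node weights are nonnegative linear functions of one uncertain parameter and have a positive sum. Averbakh, Berman and Leal proved complexity bounds slightly above $m^2n^3\log n$ for general networks, $n^4\log n$ for trees and $n^3\log n$ for paths. We give a short, self-contained proof of the stronger bounds $O(m^2n^3)$, $O(n^4)$ and $O(n^3)$. The algorithm is deterministic and, as in the earlier work, real arithmetic and solving polynomial equations of bounded degree have unit cost. The optimal value is never computed as a function of the parameter, and no envelope algorithms or Davenport-Schinzel sequences are used.

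**Key words:** minmax regret, robust location, mean absolute deviation, prune and search.

# 1 Introduction

A minmax regret location is one whose worst-case loss, compared with the best location in hindsight, is as small as possible [2, 7]. When demands vary together, it is natural to let all node weights depend linearly on one unknown parameter. This model has been studied for the median objective [11] and for evacuation problems [6].

Lopez-de-los-Mozos, Puerto and Rodriguez-Chia [8] combined the model with the mean absolute deviation, which measures how unequally a facility treats its customers [3], and gave a polynomial algorithm. Averbakh, Berman and Leal [1, Theorems 2 and 3] refined the algorithm and its analysis, and obtained the best bounds known to us. The table compares them with the bounds proved here, in the unit-cost model of Section 2.

| Network | Bound in [1] | This paper |
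|---|---|---|
| Path | $O(n\lambda_6(n^2)\log^* n\log n)$ | $O(n^3)$ |
| Tree | $O(n^2\lambda_6(n^2)\log^* n\log n)$ | $O(n^4)$ |
| General | $O(mn\lambda_6(mn^2)\log^* n\log n)$ | $O(m^2n^3)$ |

Here $\log^*$ is the iterated logarithm, and $\lambda_6(k)$ is the greatest length of an order 6 Davenport-Schinzel sequence on $k$ symbols. Since $\lambda_6(k)\ge k$, each bound in the last column implies the one beside it. Our main purpose is to simplify the proof, and no result of [1] or [8] is assumed.

# 2 Notation and the problem

Let $N$ be a connected undirected network with nodes $v_1,\dots,v_n$, $n\ge2$, and $m$ edges of positive length. We also write $N$ for its set of points. The notation is mostly that of [1]:

- $d_i(x)$ is the distance from $v_i$ to $x\in N$;
- $T=[t^-,t^+]$ is the range of the parameter $t$, which we call time;
- $w_i(t)=\alpha_it+\beta_i$ is the weight of $v_i$, and $W(t)=\sum_i w_i(t)$, where $w_i\ge0$ and $W>0$ on $T$;
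- $M(x,t)=\frac1{W(t)}\sum_i w_i(t)d_i(x)$ is the mean distance;
- $F(x,t)=\frac1{W(t)}\sum_i w_i(t)|d_i(x)-M(x,t)|$ is the mean absolute deviation;
- $F^*(t)=\min_{y\in N}F(y,t)$.

Problem MMR-MAD asks for a point $x\in N$ that minimizes the maximum regret

$$R(x)=\max_{t\in T}\bigl(F(x,t)-F^*(t)\bigr)=\max_{(y,t)\in N\times T}\bigl(F(x,t)-F(y,t)\bigr).\tag{1}$$

All these extrema are attained, by continuity and compactness.

Identify an edge $[u,v]$ of length $l$ with $[0,l]$. On this edge $d_i(x)=\min\{d_i(u)+x,\ d_i(v)+l-x\}$, so $d_i$ has at most one breakpoint. The breakpoints cut the edge into at most $n+1$ closed segments, called *primary regions* or just *regions*, on which every $d_i$ is affine with slope $\pm1$. The regions of a tree are its edges. The number $r$ of regions satisfies $n-1\le m\le r\le m(n+1)$. The distances between nodes and the regions can be found in $O(n^3+mn\log n)=O(rn^2)$ time.

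We charge unit time for arithmetic operations and comparisons on real numbers, and for finding the real roots of a univariate polynomial of bounded degree. The algorithms of [1, 8] need the same operations to intersect algebraic arcs. We use two standard facts:

- a median of $p$ numbers can be found deterministically in $O(p)$ time [4];
- any formula built from polynomial equations and inequalities by Boolean connectives and quantifiers over $\mathbb R$ is equivalent to such a formula without quantifiers [10].

Call a set *elementary* if it is given by such a formula of length bounded by an absolute constant, each real coefficient counting as one symbol. A function is elementary if its graph is. Up to the values of the coefficients there are only finitely many formulas of bounded length, so their quantifiers can be eliminated in advance. With one free variable, it then suffices to find the roots of the resulting nonzero polynomials, and to test the formula at each root and in each complementary interval. This gives the following.

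**Observation 1.** An elementary subset of $\mathbb R$ is a union of $O(1)$ disjoint intervals, which can be found in $O(1)$ time.

The intervals may be open, closed, half-open or single points. In particular, a continuous elementary function of one variable can be evaluated, or minimized on a closed bounded interval, in $O(1)$ time.

Section 3 outlines the ideas, and Section 4 presents the algorithm. Section 5 contains two counting arguments, from which the bounds follow in Section 6.

# 3 A sketch of the earlier approach and of the simplification

The approach of [1, 8] starts from the arrangement of the curves $d_i(x)=M(x,t)$. It constructs $F^*$ as a lower envelope of functions defined along these curves, and refines the arrangement at the breakpoints of $F^*$. It then finds the stationary curves of $F(x,t)-F^*(t)$ in each refined cell, and constructs $R$ as an upper envelope.

We work with the second expression in (1), in which an adversary chooses a time $t$ and a rival location $y$. The points $(x,t)$ and $(y,t)$ lie in two cells that exist at the same time. Each such pair of cells gives an elementary convex function of $x$ that is at most $R$ *on an entire region*. Thus we never need to know where a given pair is relevant: we list the pairs and minimize the maximum of their functions in linear time. This removes both envelopes, the refined arrangement and the stationary curves, and the cells themselves can be found by brute force.

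Several ingredients come from earlier work. Regions, cells and convexity in $x$ are used in [8]. The counts in Section 5 adapt two ideas of [1]: two distance functions rarely cross (Improvement 2), and few curves are met at a fixed time (Improvements 3 and 4). Maximizing over a rival location is customary in minmax regret location; see [2]. Fujie et al. [6] also obtain functions of constant size by maximizing regret over short time intervals, after computing the optimal value function. Lemma 4 is the prune-and-search method of Megiddo [9] and Dyer [5], applied to convex functions in place of lines. Zemel [12] gave a related randomized method for nonlinear functions.

# 4 Description of the algorithm

## 4.1 Phase 1: Obtaining the cells.

Let $S(x,t)=\{i: d_i(x)\ge M(x,t)\}$. For a region $Q$ and a set $S$ of indices, the set

$$C=\{(x,t)\in Q\times T:\ S(x,t)=S\}$$

is called a *cell over $Q$* if it is nonempty. Cells need not be connected, and cells over different regions are counted separately. Put $\varepsilon_i=1$ for $i\in S$ and $\varepsilon_i=-1$ otherwise, and define

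$$g_C(x,t)=\frac1{W(t)}\sum_i\varepsilon_iw_i(t)\bigl(d_i(x)-M(x,t)\bigr),\qquad (x,t)\in Q\times T.$$

This function is affine in $x$. Since the weights are nonnegative,

$$g_C\le F\ \text{ on } Q\times T,\qquad g_C=F\ \text{ on } C.\tag{2}$$

A cell is *alive at time $t$* if it contains a point $(x,t)$. Let $K$ be the total number of cells, and let $L$ be the largest number of cells alive at one time.

**Lemma 1.** There are at most $(n+1)^2$ cells over each region. All cells $C$ and functions $g_C$ are elementary, and their descriptions can be found in $O(rn^2+Kn)$ time.

**Proof.** Fix $Q$. Split the indices into two lists according to the slope of $d_i$, and sort each list by nonincreasing distance. These orders are valid throughout $Q$. Each set $S(x,t)$ consists of an initial segment of each list, which leaves at most $(n+1)^2$ candidates $S$.

For a candidate, the condition $S(x,t)=S$ amounts to at most four inequalities. In each list, the last included index (if any) must satisfy $d_i\ge M$, and the first excluded index (if any) must satisfy $d_i<M$. On $Q\times T$, the product $WM$ is a polynomial of degree at most one in each variable, which we compute once in $O(n)$ time. So each candidate defines an elementary set, and we test its projection on $T$ for emptiness by Observation 1. Finally, for each cell, $W^2g_C$ is a polynomial of degree at most one in $x$ and two in $t$, computable in $O(n)$ time. $\square$

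## 4.2 Phase 2: Pairing the cells.

Call an ordered pair of cells $(C,D)$ *concurrent* if they are alive at a common time. The cells may be equal, and may lie over different regions. For such a pair, with $C$ over $Q$, define

$$h_{C,D}(x)=\sup_{(y,t)\in D}\bigl(g_C(x,t)-g_D(y,t)\bigr),\qquad x\in Q.$$

Note that $(x,t)$ is not required to belong to $C$.

**Lemma 2.** The functions $h_{C,D}$ are elementary, convex and continuous. For every region $Q$ and every $x\in Q$,

$$R(x)=\max\{h_{C,D}(x):\ (C,D)\text{ is concurrent and } C\text{ is over }Q\}.\tag{3}$$

**Proof.** By (1) and (2), $h_{C,D}\le R$ on $Q$. Conversely, given $x\in Q$, let $(y,t)$ attain the maximum in (1). Take the cell $C$ over $Q$ that contains $(x,t)$, and a cell $D$ that contains $(y,t)$. This pair is concurrent, and (2) gives $h_{C,D}(x)\ge F(x,t)-F(y,t)=R(x)$. This proves (3).

Each $h_{C,D}$ is finite and is a supremum of affine functions with bounded slopes, so it is convex and continuous. It is elementary because $D$, $g_C$ and $g_D$ are, and being a least upper bound is expressed by a formula of fixed length. $\square$

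**Lemma 3.** The concurrent pairs can be written in a list of length $O(KL)$, possibly with repetitions, in $O(K\log K+KL)$ time.

**Proof.** By Observation 1, the times at which a given cell is alive form $O(1)$ disjoint intervals. Sort the $O(K)$ endpoints of all these intervals. Visit the endpoints and the open gaps between them from left to right, maintaining the set of intervals that contain the current endpoint or gap. At each step perform deletions before insertions, so that this set never has more than $L$ members. Whenever an interval is inserted, pair its cell in both orders with the cell of every member, including itself. Every concurrent pair is reported, and each of the $O(K)$ insertions costs $O(L)$. $\square$

## 4.3 Phase 3: Minimizing the regret.

**Lemma 4.** Let $H$ be the maximum of $p$ continuous convex elementary functions on a closed bounded interval. A minimizer of $H$ and its value can be found in $O(p)$ time.

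**Proof.** We maintain a closed interval $J$ that contains a minimizer of $H$, and a subfamily whose maximum equals $H$ on $J$. Below, $p$ is the current size of the subfamily.

We can *cut* $J$ at any interior point $z$ in $O(p)$ time. Find a function $h$ of the subfamily with $h(z)=H(z)$, and a minimizer of $h$ on $J$. Of the two closed parts into which $z$ divides $J$, keep one that contains this minimizer. For $x$ in the other part, convexity gives $H(x)\ge h(x)\ge h(z)=H(z)$. So the part kept still contains a minimizer of $H$.

If $p\ge2$, form $q=\lfloor p/2\rfloor$ disjoint pairs of functions. For each pair $h,h'$, mark the endpoints of the intervals that make up $\{x\in J: h(x)\le h'(x)\}$. By Observation 1 there are at most $cq$ marks, counted with multiplicity, for a constant $c\ge1$. Cutting at a median of the marks interior to $J$ leaves at most half of them interior. After at most $\lceil\log_2(2c)\rceil$ such cuts, at most $q/2$ interior marks remain.

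Now at least $q/2$ pairs have no interior mark. In each of them, one function is at most the other throughout the interior of $J$, and by continuity on all of $J$. Delete that function. This round takes $O(p)$ time and deletes at least $q/2\ge p/6$ functions. Repeat until one function is left, and minimize it on $J$. The total time is bounded by a geometric series, and is linear in the initial number of functions. $\square$

**Theorem 1.** MMR-MAD can be solved in $O(rn^2+KL)$ time.

**Proof.** Find the cells and the concurrent pairs. Apply Lemma 4 to (3) on each region, and return the best of the $r$ points obtained. Each listed pair $(C,D)$ is used only for the region of $C$, so the total time is $O(rn^2+Kn+K\log K+KL)$. At any time, some cell is alive over every region, so $L\ge r\ge n-1$. Also $K\le r(n+1)^2$ by Lemma 1. Hence $n+\log K=O(L)$. $\square$

# 5 Counting the cells

## 5.1 The cells over one region.

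Say that a pair $\{i,j\}$ *crosses* in a region $Q$ if $d_i$ and $d_j$ have different slopes on $Q$ and are equal at an interior point of $Q$. Let $\chi_Q$ be the number of pairs that cross in $Q$.

**Lemma 5.** There are at most $1+n+\chi_Q$ cells over $Q$.

**Proof.** It suffices to count the sets $\{i:d_i(x)\ge\mu\}$ for $(x,\mu)$ in the strip $Q\times\mathbb R$. By slightly decreasing $\mu$ and then slightly moving $x$, we may assume that $(x,\mu)$ is interior to the strip and lies on none of the lines $\mu=d_i(x)$, without changing the set. The set is constant on each of the pieces into which these lines cut the open strip. Draw the lines one at a time. A line that crosses $k$ earlier lines in the open strip adds at most $k+1$ pieces. So there are at most $1+n+\chi_Q$ pieces. $\square$

## 5.2 The cells alive at one time.

**Lemma 6.** Let $P$ be an edge of $N$, or all of $N$ if $N$ is a path. At any time $t$, at most $3n+1$ cells over the regions of $P$ are alive.

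**Proof.** View $P$ as an interval. It consists of at most $n+1$ regions, and each $d_i$ has slope $\pm1$ on $P$ with at most one breakpoint. The function $M(\cdot,t)$ is a convex combination of the $d_i$, so its slopes lie in $[-1,1]$. Hence $d_i-M(\cdot,t)$ is monotone on each of the at most two linear pieces of $d_i$. As $x$ traverses $P$, the membership of $i$ in $S(x,t)$ therefore changes at most twice, which makes at most $2n$ changes in all. If $k$ of the changes occur while $x$ traverses a region, then at most $k+1$ cells over that region are alive. Summing over the regions gives at most $2n+(n+1)$ cells. $\square$

# 6 The complexity bounds

The assumptions on the weights and the model of computation remain those of Section 2.

## 6.1 The case of a tree or a path.

Let $N$ be a tree, so that $r=n-1$. If $\{i,j\}$ crosses in an edge, then that edge separates $v_i$ from $v_j$, and its interior contains the midpoint of the path between them. Thus each pair crosses in at most one edge, and Lemma 5 gives

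$$K\le(n+1)(n-1)+\binom n2=O(n^2).$$

Lemma 6, applied to each edge, gives $L=O(n^2)$. If $N$ is a path, we apply it to all of $N$ and get $L=O(n)$. Substituting into Theorem 1 proves the following.

**Theorem 2.** MMR-MAD is solvable deterministically

a) in $O(n^4)$ time on a tree;

b) in $O(n^3)$ time on a path.

## 6.2 The case of a general network.

Here $r\le m(n+1)$. On an edge, $d_i-d_j$ has at most three affine pieces, and each piece accounts for at most one crossing of $\{i,j\}$. Lemmas 5 and 6 give

$$K\le m(n+1)^2+3m\binom n2=O(mn^2),\qquad L\le m(3n+1)=O(mn).$$

Substituting into Theorem 1 again, we obtain the last bound.

**Theorem 3.** MMR-MAD is solvable deterministically in $O(m^2n^3)$ time on a general network.

# 7 Conclusion

The bounds of [1] follow, without their logarithmic and Davenport-Schinzel factors, from identity (3), prune and search, and two counts of cells. One algorithm serves for paths, trees and general networks, and it needs no general position assumption.

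Linearity of the weights was used only for continuity and to bound the degrees in Lemma 1. Theorems 2 and 3 therefore also hold, in the same model of computation, when the weights are polynomials in $t$ of bounded degree that are nonnegative and have a positive sum on $T$.

# References

[1] I. Averbakh, O. Berman, and M. Leal. Improved complexity results for the robust mean absolute deviation problem on networks with linear vertex weights. Manuscript, November 28, 2016.

[2] I. Averbakh and O. Berman. Minmax regret median location on a network under uncertainty. *INFORMS Journal on Computing* 12 (2000), 104-110.

[3] O. Berman and E.H. Kaplan. Equity maximizing facility location schemes. *Transportation Science* 24 (1990), 137-144.

[4] M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest, and R.E. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences* 7 (1973), 448-461.

[5] M.E. Dyer. Linear time algorithms for two- and three-variable linear programs. *SIAM Journal on Computing* 13 (1984), 31-45.

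[6] T. Fujie, Y. Higashikawa, N. Katoh, J. Teruyama, and Y. Tokuni. Minmax regret 1-sink location problems on dynamic flow path networks with parametric weights. arXiv:2011.13569, 2020.

[7] P. Kouvelis and G. Yu. *Robust discrete optimization and its applications.* Kluwer, Boston, 1997.

[8] M.C. Lopez-de-los-Mozos, J. Puerto, and A.M. Rodriguez-Chia. Robust mean absolute deviation problems on networks with linear vertex weights. *Networks* 61 (2013), 76-85.

[9] N. Megiddo. Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems. *SIAM Journal on Computing* 12 (1983), 759-776.

[10] A. Tarski. *A decision method for elementary algebra and geometry.* Second edition, University of California Press, Berkeley, 1951.

[11] G.L. Vairaktarakis and P. Kouvelis. Incorporation dynamic aspects and uncertainty in 1-median location problems. *Naval Research Logistics* 46 (1999), 147-168.

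[12] E. Zemel. A linear time randomizing algorithm for searching ranked functions. *Algorithmica* 2 (1987), 81-90.
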